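\documentclass[runningheads]{llncs}

\usepackage{amsmath, amssymb, stmaryrd}

\newcommand{\qdom}{\mathcal{D}}
\newcommand{\cdom}{\mathcal{C}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{S_{\Prog}}
\newcommand{\Var}{\mathcal{V}\!ar}
\newcommand{\bt}{\mathbf{b}}
\newcommand{\tp}{\mathbf{t}}
\newcommand{\dleq}{\trianglelefteqslant}
\newcommand{\dgeq}{\trianglerighteqslant}
\newcommand{\tup}[1]{\overline{#1}}
\newcommand{\tr}[1]{{#1}^{\mathcal{T}}}
\newcommand{\qval}[1]{\mathsf{qVal}(#1)}
\newcommand{\qbound}[1]{\mathsf{qBound}(#1)}
\newcommand{\enc}[1]{\ulcorner #1 \urcorner}
\newcommand{\Sol}{\mathrm{Sol}_{\cdom}}
\newcommand{\cmod}{\models_{\cdom}}
\newcommand{\qmod}{\models_{\qdom,\cdom}}
\newcommand{\cder}{\vdash_{\cdom}}
\newcommand{\qder}{\vdash_{\qdom,\cdom}}
\newcommand{\ider}{\Vdash_{\qdom,\cdom}}
\newcommand{\QCFLP}{\mathrm{QCFLP}(\qdom,\cdom)}
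\newcommand{\CFLP}{\mathrm{CFLP}(\cdom)}
\newcommand{\QCRWL}{\mathrm{QCRWL}(\qdom,\cdom)}
\newcommand{\CRWL}{\mathrm{CRWL}(\cdom)}
\newcommand{\Args}{\mathit{Args}}

\title{Short Correctness Proofs for Qualified \\
Constraint Functional Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Correctness Proofs for QCFLP}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The first-order scheme $\QCFLP$ of Caballero, Rodr\'iguez-Artalejo and
Romero-D\'iaz rests on two theorems. A rewriting logic characterizes the
semantics of programs, and a program transformation correctly eliminates
qualification values, provided that the qualification domain $\qdom$ is
expressible in the constraint domain $\cdom$. We give short, self-contained
proofs of both. The first takes the derivable facts as a model and needs no
fixpoint construction. The second labels all the function calls of a statement
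with one and the same value in one direction, and erases labels in the other.

\medskip
\noindent\textbf{Keywords:} Canonical Models, Functional Logic Programming,
Program Transformation, Qualification, Rewriting Logic.
\end{abstract}

\section{Introduction}\label{sec:intro}

Logic programming languages for uncertain reasoning let a clause pass on to its
head only part of the confidence placed in its body. This idea, found in van
Emden's quantitative deduction \cite{vE86}, was developed in \cite{RR08} for a
lattice $\qdom$ of \emph{qualification values} with an attenuation operation.

Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{CRR09TR,CRR09} combined
it with the lazy non-deterministic functions and the constraints of the scheme
$\CFLP$ \cite{LRV07}. The result is a first-order scheme $\QCFLP$, in which
$\qdom$ is required to be expressible by constraints of $\cdom$. Their report
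has two central results. The \emph{characterization theorem}
\cite[Theorem~2]{CRR09TR} says that derivability in a rewriting logic, validity
in all models and validity in the least model coincide. The
\emph{transformation theorem} \cite[Theorem~3]{CRR09TR} says that a translation
into $\CFLP$, which gives each function an extra argument, preserves and
reflects derivability.

In this paper we prove both results, for the same logic and the same
transformation, as Theorems \ref{thm:semantics} and \ref{thm:transformation}.
No result of \cite{CRR09TR} or \cite{LRV07} is assumed. The simplifications are
the following.

\begin{itemize}
\item The original proof of the characterization theorem introduces a complete
lattice of interpretations and a transformer on it. It uses linearity of
left-hand sides to prove a closure property of the transformer, obtains the
least model from continuity and the Knaster--Tarski theorem, and concludes by a
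nested induction on iterates and proof trees. We check directly that the
derivable facts form the least model, and none of these steps is needed.

\item The original proof of the transformation theorem carries a system of
qualification constraints through both of its inductions. At every inference
with premises it joins solutions of subsystems, or decomposes a solution, and
verifies the constraints again. Our induction hypotheses mention no
qualification constraints. In one direction \emph{all calls in a statement can
receive the same value}. In the other, \emph{only a common lower bound of the
values matters}. With these hypotheses five of the six inference rules
translate into themselves, and only the application of a program rule needs an
argument.
\end{itemize}

Several ingredients come from earlier work. Building a model from derivable
statements is the classical canonical model method, used for the logic CRWL,
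without constraint domains or qualification, by Gonz\'alez-Moreno et
al.~\cite{GHLR99}. Our Lemmas \ref{lem:approx} and \ref{lem:entail} are
versions of properties stated in \cite[Lemma~4]{CRR09TR}, following
\cite{LRV07}. The second combines closure under substitution with polarity, and
L\'opez-Fraguas, Merz and Rodr\'iguez-Hortal\'a \cite{LMR09} observed that in
CRWL these need no linearity. Erasing annotations is a standard proof device,
and the infimum in Lemma \ref{lem:bounds} is also taken in \cite{CRR09TR}.
Later papers \cite{RR10,CRR10} prove analogous theorems for constraint logic
programs with qualification and proximity, which have no lazy functions. We
know of no other proof of the two theorems for $\QCFLP$, nor of an earlier use
of constant labels for this transformation.

As an illustration, take certainty degrees in $(0,1]$, attenuated by
multiplication. Leaving out the constraints that keep the new variables in
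$(0,1]$, the rule $f(X) \xrightarrow{0.8} g(h(X))$ is transformed into
\[
f'(X,W) \to g'(h'(X,V_2),V_1) \Leftarrow V_1 \le V_2,\ W \le 0.8 \times V_1
\enspace.
\]
Suppose that a derivation evaluates $g(h(X))$ with certainty $0.9$. We put
$V_1 = V_2 = 0.9$, even if it evaluates $h(X)$ with certainty $1$, so that
$V_1 \le V_2$ needs no checking. Conversely, the only use we make of
$V_1 \le V_2$ is to see that $V_1$ is a lower bound for all the labels in the
right-hand side.

Section \ref{sec:domains} fixes the two kinds of domains. Section
\ref{sec:scheme} recalls the scheme and proves the characterization theorem.
Section \ref{sec:transformation} proves the transformation theorem and deduces
that goal solutions with satisfiable constraints are preserved. Section
\ref{sec:conclusions} concludes.

\section{Qualification and Constraint Domains}\label{sec:domains}

The notions in this section are those of \cite[Section~2]{CRR09TR}.

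\begin{definition}[Qualification Domains]
A \emph{qualification domain} $\qdom = \langle D,\dleq,\bt,\tp,\circ\rangle$ is
a lattice with bottom $\bt$, top $\tp$ and meet $\sqcap$, together with an
associative, commutative and monotonic operation $\circ$ which has unit $\tp$,
distributes over $\sqcap$, and satisfies $d \circ e \neq e$ for
$d,e \notin \{\bt,\tp\}$. We write $Q = D \setminus \{\bt\}$.
\end{definition}

Note that $d \circ e \dleq \tp \circ e = e$. From now on the letters
$d,q,w,\alpha,\beta$ denote elements of $Q$.

Fix an infinite set $\Var$ of variables, a set $B$ of basic values $u$, and
disjoint ranked sets $DC$, $PF$, $DF$ of constructors $c$, primitive functions
$p$ and defined functions $f$. \emph{Expressions} $e$ are built from these
symbols and $\bot$. \emph{Terms} $s,t$ are the expressions with no symbol from
$PF \cup DF$, and a \emph{call} is an occurrence of a subexpression
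$f(\tup{e})$, where the bar denotes a tuple. Substitutions map variables to
terms, and \emph{valuations} map them to ground terms. The \emph{information
ordering} $e \sqsubseteq e'$ holds if $e$ arises from $e'$ by replacing some
subexpressions with $\bot$. Variables, basic values and nullary constructors
are called \emph{simple}. A simple term is comparable only with itself and with
$\bot$.

\begin{definition}[Constraint Domains]
A \emph{constraint domain} $\cdom$ assigns to each $p \in PF$ a relation
$p^{\cdom}(\tup{t}) \to t$ on ground terms, with two properties.
\emph{Monotonicity}: the relation persists when the arguments increase or the
result decreases. \emph{Radicality}: every result is simple or $\bot$.
\end{definition}

A \emph{formula} $\psi$ is a \emph{production} $e \to t$ or an \emph{atom}
$p(\tup{e}) == t$. It is \emph{primitive} if it contains no calls. An
\emph{atomic constraint} is an atom whose right-hand side is
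simple.\footnote{The other atoms are admitted only so that formulas are closed
under substitution. They will never be derivable under satisfiable
constraints.} Ground primitive formulas are evaluated from the inside out. That
is, the \emph{true} ones are generated by these clauses:
\begin{itemize}
\item $e \to \bot$ and $u \to u$ are true;
\item if all $e_i \to t_i$ are true, so is $c(\tup{e}) \to c(\tup{t})$;
\item if all $e_i \to t_i$ are true and $p^{\cdom}(\tup{t}) \to t$ with
$t \neq \bot$, then $p(\tup{e}) \to t$ and $p(\tup{e}) == t$ are true.
\end{itemize}

The letter $\Pi$ denotes a finite set of primitive atomic constraints. Its
\emph{solutions} are the valuations that make all its members true. They form
the set $\Sol(\Pi)$, and $\Pi$ is \emph{satisfiable} if there is one. Solutions
named $\eta$ are taken to be defined on all variables. For a primitive atom
$\pi$, or a set of them, $\Pi \cmod \pi$ means that $\pi\eta$ is true for all
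$\eta \in \Sol(\Pi)$. For terms $\tup{t},v$, the notation
$\Pi \cmod p(\tup{t}) \to v$ means that $p^{\cdom}(\tup{t}\eta) \to v\eta$ for
all such $\eta$. By monotonicity, $\Pi \cmod p(\tup{t}) == v$ says the same with
the addition that $v\eta \neq \bot$.

\begin{definition}[Expressing $\qdom$ in $\cdom$]\label{def:express}
$\qdom$ is \emph{expressible} in $\cdom$ if the elements of $Q$ are ground
terms and there are finite conjunctions $\qval{X}$ and $\qbound{X,Y,Z}$ of
primitive atomic constraints such that:\footnote{The transformation writes
these constraints into the conditions of program rules, so this is the form
they need for its output to be a program. Theorem \ref{thm:transformation} also
tolerates existential prefixes: the bound variables become further fresh
variables of each transformed rule, and are sent to witnesses in the proof of
$1 \Rightarrow 3$.}
\begin{enumerate}
\item for a ground term $x$, $\qval{x}$ is true iff $x \in Q$;
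\item for $x,y,z \in Q$, $\qbound{x,y,z}$ is true iff $x \dleq y \circ z$.
\end{enumerate}
\end{definition}

As in \cite{CRR09TR}, expressibility is assumed throughout. We write
$\enc{X \dleq Y \circ Z}$ for $\qbound{X,Y,Z}$ and $\enc{X \dleq Z}$ for
$\qbound{X,\tp,Z}$. The next observation is needed only because qualification
values are not required to be basic values.

\begin{proposition}[The two orderings]\label{prop:orders}
If $w,w' \in Q$ and $w \sqsubseteq w'$, then $w' \dleq w$.
\end{proposition}
\begin{proof}
By induction on the clauses above, a true formula stays true when ground terms
replace occurrences of $\bot$ in its left-hand side. The right-hand side of a
true atom is simple and cannot increase. So the truth of $\qbound{w,\tp,w}$
implies that of $\qbound{w',\tp,w}$. \qed
\end{proof}

\section{The Scheme and its Declarative Semantics}\label{sec:scheme}

\subsection{Programs, Interpretations and Models}

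A $\QCFLP$-\emph{program} $\Prog$ is a set of rules
$f(\tup{t}) \xrightarrow{\alpha} r \Leftarrow \delta_1,\ldots,\delta_m$, where
$r$ is an expression and the $\delta_j$ are atomic constraints. In
\cite{CRR09TR} the tuple $\tup{t}$ is linear and rules contain no $\bot$; we use
neither restriction. An \emph{instance} of a rule $R$ is $R\theta$ for any
substitution $\theta$.

\begin{definition}[qc-Statements and qc-Interpretations]
\begin{enumerate}
\item A \emph{qc-statement} has the form $\psi \sharp d \Leftarrow \Pi$. It is a
\emph{qc-fact} if $\psi$ is $f(\tup{t}) \to t$. It is \emph{trivial} if $\psi$
is $e \to \bot$ or $\Pi$ is unsatisfiable.
\item $\psi \sharp d \Leftarrow \Pi$ \emph{entails}
$\psi' \sharp d' \Leftarrow \Pi'$ if $d' \dleq d$ and there is a substitution
$\sigma$ with $\Pi' \cmod \Pi\sigma$ such that either
\begin{itemize}
\item $\psi = (e \to t)$, $\psi' = (e' \to t')$, $e\sigma \sqsubseteq e'$ and
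$t' \sqsubseteq t\sigma$, or
\item $\psi = (e == t)$, $\psi' = (e' == t')$, $e\sigma \sqsubseteq e'$ and
$t\sigma \sqsubseteq t'$.
\end{itemize}
\item A \emph{qc-interpretation} $\I$ is a set of qc-facts which contains the
trivial qc-facts and every qc-fact entailed by one of its members.
\end{enumerate}
\end{definition}

The logic and the notion of model use the body of a rule in the same way, and it
is convenient to name this use. Given an instance
$f(\tup{t}) \xrightarrow{\alpha} r \Leftarrow \delta_1,\ldots,\delta_m$ of a
rule of $\Prog$ and values $q_j$ with $d \dleq \alpha \circ q_j$
$(0 \le j \le m)$, we call the list
\[
(r \to t)\sharp q_0 \Leftarrow \Pi, \qquad
(\,\delta_j \sharp q_j \Leftarrow \Pi\,)_{j = 1 \ldots m}
\]
a \emph{justification} of the qc-fact
$(f(\tup{t}) \to t)\sharp d \Leftarrow \Pi$. A list is derivable when all its
members are.

\begin{figure}[ht]
\small\centering
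\begin{tabular}{|@{\quad}l@{\quad}c@{\quad}l@{\quad}|}\hline
&&\\[-1ex]
\textbf{QTI} & $\dfrac{}{\quad\varphi\quad}$ & if $\varphi$ is trivial.\\[3ex]
\textbf{QRR} & $\dfrac{}{(v \to v)\sharp d \Leftarrow \Pi}$
 & if $v \in \Var \cup B$.\\[3ex]
\textbf{QDC} & $\dfrac{\Args}{(c(\tup{e}) \to c(\tup{t}))\sharp d \Leftarrow \Pi}$
 & \\[3ex]
\textbf{QPF} & $\dfrac{\Args}{(p(\tup{e}) \to v)\sharp d \Leftarrow \Pi}$
 & if $v$ is simple and $\Pi \cmod p(\tup{t}) \to v$.\\[3ex]
\textbf{QAC} & $\dfrac{\Args}{(p(\tup{e}) == v)\sharp d \Leftarrow \Pi}$
 & if $v$ is simple and $\Pi \cmod p(\tup{t}) == v$.\\[3ex]\hline
&&\\[-1ex]
\textbf{QDF}$_{\Prog}$ & $\dfrac{\Args \qquad J}{(f(\tup{e}) \to t)\sharp d \Leftarrow \Pi}$
 & if $J$ justifies $(f(\tup{t}) \to t)\sharp d \Leftarrow \Pi$.\\[3ex]
\textbf{QDF}$_{\I}$ & $\dfrac{\Args}{(f(\tup{e}) \to t)\sharp d \Leftarrow \Pi}$
 & if $((f(\tup{t}) \to t)\sharp d \Leftarrow \Pi) \in \I$ is non-trivial.\\[3ex]\hline
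\end{tabular}
\caption{Qualified Constrained Rewriting Logic. $\Args$ stands for premises
$(e_i \to t_i)\sharp d_i \Leftarrow \Pi$ with $d \dleq d_i$, one for each
argument.}
\label{fig:rules}
\end{figure}

We call the first five rules of Fig.~\ref{fig:rules} \emph{basic}. Together with
\textbf{QDF}$_{\Prog}$ they form the logic $\QCRWL$, whose derivability relation
is written $\Prog \qder \varphi$. With \textbf{QDF}$_{\I}$ in its place they
define validity in a qc-interpretation, written
$\I \ider \varphi$.\footnote{In \cite{CRR09TR} the fact used by
\textbf{QDF}$_{\I}$ may have any value $d_0 \dgeq d$. This is equivalent, since
$\I$ is closed under entailment. Giving priority to \textbf{QTI}, as is done
there, does not affect derivability either.}

\begin{definition}[Models and semantic consequence]
A qc-interpretation $\I$ is a \emph{model} of $\Prog$ if it contains every
qc-fact that has a justification derivable from $\I$. We write
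$\Prog \qmod \varphi$ if $\I \ider \varphi$ for all models $\I$ of $\Prog$.
\end{definition}

\subsection{Least Models}

Two properties of derivations are all that we need.

\begin{lemma}[Approximation]\label{lem:approx}
\begin{enumerate}
\item If $t \sqsubseteq e$, then $\Prog \qder (e \to t)\sharp d \Leftarrow \Pi$.
\item The converse holds if $e$ is a term and $\Pi$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $t$. For $t = \bot$ use \textbf{QTI}. Otherwise
$t \sqsubseteq e$ means that $e = t \in \Var \cup B$, or that $e = c(\tup{e})$
and $t = c(\tup{t})$ with all $t_i \sqsubseteq e_i$. These are the cases covered
by \textbf{QRR} and \textbf{QDC}, and no other rule yields a non-trivial
production whose left-hand side is a term. \qed
\end{proof}

\begin{lemma}[Entailment]\label{lem:entail}
If $\Prog \qder \varphi$ and $\varphi$ entails $\varphi'$, then
$\Prog \qder \varphi'$.
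\end{lemma}
\begin{proof}
By induction on the derivation of $\varphi = (\psi \sharp d \Leftarrow \Pi)$.
Let $\varphi' = (\psi' \sharp d' \Leftarrow \Pi')$, let $e',t'$ be the two sides
of $\psi'$, and let $\sigma$ witness the entailment. Thus
$\sigma\eta \in \Sol(\Pi)$ whenever $\eta \in \Sol(\Pi')$. We may assume that
$\varphi'$ is non-trivial, and then so is $\varphi$. If the last step is
\textbf{QRR}, then $t' \sqsubseteq v\sigma \sqsubseteq e'$ and Lemma
\ref{lem:approx} applies.

Otherwise the left-hand side of $\psi$ is some $h(\tup{e})$, the step has
premises $\Args$, and $e' = h(\tup{e'})$ with $e_i\sigma \sqsubseteq e'_i$. By
induction, $(e'_i \to s_i)\sharp d' \Leftarrow \Pi'$ is derivable for every
$s_i \sqsubseteq t_i\sigma$. The same rule infers $\varphi'$ from such premises:
\begin{itemize}
\item \textbf{QDC}. Here $t' = c(\tup{s})$ for some $s_i \sqsubseteq t_i\sigma$.
\item \textbf{QDF}$_{\Prog}$. Take $s_i = t_i\sigma$. The induction hypothesis
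for $J$ gives $(r\sigma \to t')\sharp q_0 \Leftarrow \Pi'$ and
$\delta_j\sigma \sharp q_j \Leftarrow \Pi'$, which justify
$(f(\tup{t}\sigma) \to t')\sharp d' \Leftarrow \Pi'$.
\item \textbf{QPF}, \textbf{QAC}. Take $s_i = t_i\sigma$. We have
$\Pi' \cmod p(\tup{t}\sigma) \to v\sigma$ or
$\Pi' \cmod p(\tup{t}\sigma) == v\sigma$, respectively, with $\Pi'$
satisfiable. In both cases $v\sigma \neq \bot$ (in the first because
$\bot \neq t' \sqsubseteq v\sigma$). By radicality $v\sigma$ is simple, and
therefore $t' = v\sigma$. \qed
\end{itemize}
\end{proof}

\begin{theorem}[Characterization of program semantics]\label{thm:semantics}
Every $\QCFLP$-program $\Prog$ has a least model $\Sp$ under inclusion, namely
the set of qc-facts derivable from $\Prog$ (canonicity). For every qc-statement
$\varphi$ the following are equivalent:
\[
(a)\ \ \Prog \qder \varphi \qquad\quad
(b)\ \ \Prog \qmod \varphi \qquad\quad
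(c)\ \ \Sp \ider \varphi \enspace.
\]
In particular, $\QCRWL$ is sound and complete.
\end{theorem}
\begin{proof}
Define $\Sp$ as the set of derivable qc-facts. By \textbf{QTI} and Lemma
\ref{lem:entail} it is a qc-interpretation. A non-trivial member
$(f(\tup{t}) \to t)\sharp d \Leftarrow \Pi$ of $\Sp$ is inferred by
\textbf{QDF}$_{\Prog}$. Lemma \ref{lem:approx}(2), applied to the argument
premises of that step, shows:
\begin{quote}
$(*)$ for some $\tup{s} \sqsubseteq \tup{t}$, the qc-fact
$(f(\tup{s}) \to t)\sharp d \Leftarrow \Pi$ has a justification derivable from
$\Prog$.
\end{quote}
The next two implications are proved by induction on derivations. The basic
rules are common to both logics, so only the \textbf{QDF} steps matter.

\smallskip\noindent
[$(a) \Rightarrow (b)$] Let $\I$ be a model. By induction, the premises $\Args$
and $J$ of a \textbf{QDF}$_{\Prog}$ step are derivable from $\I$. Hence the
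qc-fact justified by $J$ is in $\I$, and \textbf{QDF}$_{\I}$ (or \textbf{QTI})
gives the conclusion.

\smallskip\noindent
[$(c) \Rightarrow (a)$] Consider a \textbf{QDF}$_{\Sp}$ step, and apply $(*)$ to
the qc-fact it uses. Its premises $(e_i \to t_i)\sharp d_i \Leftarrow \Pi$ are
derivable from $\Prog$ by induction, and so are
$(e_i \to s_i)\sharp d_i \Leftarrow \Pi$ by Lemma \ref{lem:entail}. Adding the
justification from $(*)$, we obtain the conclusion by \textbf{QDF}$_{\Prog}$.

\smallskip\noindent
[$(b) \Rightarrow (c)$] It suffices to see that $\Sp$ is a model. A
justification derivable from $\Sp$ is derivable from $\Prog$, by
$(c) \Rightarrow (a)$. With the premises $(t_i \to t_i)\sharp d \Leftarrow \Pi$
from Lemma \ref{lem:approx}(1), \textbf{QDF}$_{\Prog}$ derives the justified
qc-fact, which is therefore in $\Sp$.

\smallskip
Finally, let $\I$ be any model and $\varphi \in \Sp$ non-trivial. By
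$(a) \Rightarrow (b)$, the justification in $(*)$ is derivable from $\I$. So
$\I$ contains the qc-fact in $(*)$, which entails $\varphi$. Thus
$\Sp \subseteq \I$. \qed
\end{proof}

Least models are unique, so this $\Sp$ is the one that \cite{CRR09TR} constructs
as a fixpoint.

\section{Correctness of the Program Transformation}\label{sec:transformation}

The target of the transformation is first-order $\CFLP$. Its programs and its
logic $\CRWL$ result from those above by deleting all qualification values,
attenuation factors and inequalities between them. Its rules are named
\textbf{TI}, \textbf{RR}, \textbf{DC}, \textbf{PF}, \textbf{AC} and \textbf{DF},
and derivability is written $\cder$. Lemma \ref{lem:approx} holds for $\CRWL$
with the same proof. On primitive formulas this logic just evaluates.

\begin{lemma}[Primitive formulas]\label{lem:primitive}
Let $\pi$ be a primitive formula. In $\CRWL$, for any program:
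\begin{enumerate}
\item If $\pi$ is ground and true, then $\pi \Leftarrow \Pi$ is derivable.
\item If $\pi \Leftarrow \Pi$ is derivable and $\eta \in \Sol(\Pi)$, then
$\pi\eta$ is true.
\end{enumerate}
\end{lemma}
\begin{proof}
Each clause in the definition of truth is a case of a basic rule, the last one
by radicality. Conversely, a derivation of $\pi \Leftarrow \Pi$ uses only basic
rules. Under $\eta$ each step becomes one of those clauses or, for \textbf{RR},
a true formula $t \to t$. \qed
\end{proof}

We now state the transformation of \cite[Fig.~5]{CRR09TR} with its recursion
unfolded. This shows that rules, statements and goals all use one family of
constraints. Each $f \in DF$ is replaced by a new symbol $f'$ with one more
argument, which we call the \emph{label}.

\begin{definition}[The Transformation]\label{def:transformation}
Let $o$ be an expression or a formula. Then $o'$ is obtained by turning each
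call $f(\ldots)$ into $f'(\ldots,V)$, with a different fresh \emph{label
variable} $V$ for each call. The set $\Gamma(o,\alpha,W)$ consists of:
\begin{itemize}
\item $\qval{V}$, for every label variable $V$ of $o'$;
\item $\enc{V \dleq V'}$, whenever $V'$ labels an outermost call in an argument
of the call labelled by $V$;
\item $\enc{W \dleq \alpha \circ V}$, whenever $V$ labels an outermost call of
$o'$.
\end{itemize}
If $o$ has no calls, then $\Gamma(o,\alpha,W)$ is $\{\enc{W \dleq \alpha}\}$
instead. The program $\tr{\Prog}$ contains, for each rule
$R = (f(\tup{t}) \xrightarrow{\alpha} r \Leftarrow \delta_1,\ldots,\delta_m)$ of
$\Prog$, the rule
\[
\tr{R}:\quad f'(\tup{t},W) \to r' \Leftarrow \qval{W},\ \Gamma(r,\alpha,W),\
(\,\Gamma(\delta_j,\alpha,W),\ \delta'_j\,)_{j = 1 \ldots m}
\]
with $W$ fresh. A qc-statement is transformed as
$\tr{(\psi \sharp d \Leftarrow \Pi)} = (\psi' \Leftarrow \Pi,\ \Omega')$. Here
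$\Omega' = \Gamma(\psi,\tp,d)$, except that the true constraint
$\enc{d \dleq \tp}$ is dropped when $\psi$ has no calls.
\end{definition}

The following lemma is the only place where the contents of $\Gamma$ are
examined. It does not involve derivations.

\begin{lemma}[Constant solutions and lower bounds]\label{lem:bounds}
\begin{enumerate}
\item If $w \dleq \alpha \circ q$, then the valuation sending all label
variables of $o'$ to $q$ solves $\Gamma(o,\alpha,w)$.
\item If $\rho$ solves $\Gamma(o,\alpha,w)$, then there is $q \in Q$ with
$w \dleq \alpha \circ q$ such that $V\rho \in Q$ and $q \dleq V\rho$ for all
label variables $V$ of $o'$.
\end{enumerate}
\end{lemma}
\begin{proof}
[1.] The constraints say that $q \in Q$, $q \dleq q$ and
$w \dleq \alpha \circ q$, or else that $w \dleq \alpha$. The latter follows from
$\alpha \circ q \dleq \alpha$.

\smallskip\noindent
[2.] If $o$ has no calls, take $q = \tp$. Otherwise all $V\rho$ lie in $Q$, and
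we let $q$ be the meet of those at outermost calls. Distributivity gives
$w \dleq \alpha \circ q \dleq q$, so $q \neq \bt$. The values $V\rho$ can only
increase from a call to the calls inside it, so $q$ is below all of them. \qed
\end{proof}

Write $o^{q}$ for the result of turning every call $f(\ldots)$ of $o$ into
$f'(\ldots,q)$. The equivalence of items 1 and 2 below is
\cite[Theorem~3]{CRR09TR}. Item 3 adds an explicit witness.

\begin{theorem}[Correctness of the transformation]\label{thm:transformation}
Let $\qdom$ be expressible in $\cdom$, let $\Prog$ be a $\QCFLP$-program, and
let $\tr{(\psi \sharp d \Leftarrow \Pi)} = (\psi' \Leftarrow \Pi,\ \Omega')$.
The following are equivalent:
\begin{enumerate}
\item $\Prog \qder \psi \sharp d \Leftarrow \Pi$.
\item $\tr{\Prog} \cder \psi'\rho \Leftarrow \Pi$ for some
$\rho \in \Sol(\Omega')$ whose domain is the set of variables of $\Omega'$.
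\item $\tr{\Prog} \cder \psi^{d} \Leftarrow \Pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
No inference changes $\Pi$, so we omit ``$\Leftarrow \Pi$''. For a rule $R$ as
in Definition \ref{def:transformation}, put $o_0 = r$ and $o_j = \delta_j$
$(1 \le j \le m)$. Since terms contain no calls, labelling leaves terms
unchanged and substitutions create no calls.

\smallskip\noindent
[$1 \Rightarrow 3$] (\emph{Constant labels}). We prove by induction on
derivations:
\begin{quote}
if $\Prog \qder \psi \sharp d$ and $q \dleq d$, then
$\tr{\Prog} \cder \psi^{q}$.
\end{quote}
Any argument premises $(e_i \to t_i)\sharp d_i$ of the last step satisfy
$q \dleq d \dleq d_i$, so the formulas $e_i^{q} \to t_i$ are derivable. If the
step is basic, the same rule without qualification infers $\psi^{q}$.

Otherwise $\psi$ is $f(\tup{e}) \to t$, inferred with an instance $R\theta$ and
a justification with values $q_0,\ldots,q_m$. Let $\hat\theta$ agree with
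$\theta$ on the variables of $R$, send $W$ to $q$, and send all label variables
of $o'_j$ to $q_j$. Then $o'_j\hat\theta = (o_j\theta)^{q_j}$. To infer
$\psi^{q}$ by \textbf{DF} with the instance $\tr{R}\hat\theta$ we need
\[
e_i^{q} \to t_i\theta, \qquad (r\theta)^{q_0} \to t, \qquad
(\delta_j\theta)^{q_j}, \qquad q \to q,
\]
and the ground constraints $\qval{q}$ and $\Gamma(o_j,\alpha,q)\hat\theta$. The
first three kinds of premises are derivable by induction, and $q \to q$ by Lemma
\ref{lem:approx}(1). Since $q \dleq d \dleq \alpha \circ q_j$, the constraints
are true by Lemma \ref{lem:bounds}(1), hence derivable by Lemma
\ref{lem:primitive}(1).

\smallskip\noindent
[$3 \Rightarrow 2$] Let $\rho$ send all label variables of $\psi'$ to $d$. Then
$\psi'\rho = \psi^{d}$, and $\rho$ solves $\Omega'$ by Lemma
\ref{lem:bounds}(1).

\smallskip\noindent
[$2 \Rightarrow 1$] (\emph{Erasing labels}). If $\Pi$ is unsatisfiable, use
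\textbf{QTI}. Otherwise fix $\eta \in \Sol(\Pi)$. A \emph{$d$-labelling} of $o$
is any result of turning each call $f(\ldots)$ into $f'(\ldots,s)$, where $s$ is
a term, depending on the call, with $s\eta \in Q$ and $d \dleq s\eta$. By Lemma
\ref{lem:bounds}(2) with $\alpha = \tp$, the formula $\psi'\rho$ is a
$d$-labelling of $\psi$. So it suffices to prove, by induction on the derivation
of $\chi$ and for all $\psi$ and $d$:
\begin{quote}
if $\tr{\Prog} \cder \chi$ and $\chi$ is a $d$-labelling of $\psi$, then
$\Prog \qder \psi \sharp d$.
\end{quote}
Apart from a possible label, the arguments in $\chi$ are $d$-labellings of the
arguments $e_i$ in $\psi$. The induction hypothesis therefore turns their
premises into derivable qc-statements $(e_i \to t_i)\sharp d$. If the last step
is basic, its qualified version infers $\psi \sharp d$.

Otherwise $\psi$ is $f(\tup{e}) \to t$ and $\chi$ is $f'(\ldots,s) \to t$,
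inferred by \textbf{DF} with an instance $\tr{R}\theta$. As just noted, the
statements $(e_i \to t_i\theta)\sharp d$ are derivable. By Lemma
\ref{lem:primitive}(2), the value $w = W\theta\eta$ lies in $Q$ and $\theta\eta$
solves every $\Gamma(o_j,\alpha,w)$. Lemma \ref{lem:bounds}(2) now provides
$q_j$ with $w \dleq \alpha \circ q_j$ such that $o'_j\theta$ is a
$q_j$-labelling of $o_j\theta$. By induction, the premises $r'\theta \to t$ and
$\delta'_j\theta$ yield
\[
\Prog \qder (r\theta \to t)\sharp q_0, \qquad
\Prog \qder \delta_j\theta \sharp q_j \quad (1 \le j \le m) \enspace.
\]
The remaining premise $s \to W\theta$ gives $w \sqsubseteq s\eta$ by Lemma
\ref{lem:approx}(2). Using Proposition \ref{prop:orders} we get
$d \dleq s\eta \dleq w \dleq \alpha \circ q_j$ for all $j$. Hence
\textbf{QDF}$_{\Prog}$ with the instance $R\theta$ infers $\psi \sharp d$. \qed
\end{proof}

The valuation $\eta$ is there because labels inside a derivation need not be
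ground. For example, under $\Pi = \{0.5 \le X,\ X \le 1\}$ a rule instance may
use the variable $X$ as a label. The proof in \cite{CRR09TR} treats all labels
as elements of $\qdom$, and evaluating them at one solution of $\Pi$ covers the
remaining case.

The application to goals follows as in \cite[Theorem~4]{CRR09TR}. A \emph{goal}
has the form
$G = (\,\delta_i \sharp W_i,\ W_i \dgeq \beta_i\,)_{i = 1 \ldots m}$, with
distinct variables $W_i$ that do not occur in the atomic constraints. Let $\mu$
map the $W_i$ into $Q$, and let $\sigma$ be a substitution involving neither the
$W_i$ nor label variables. The triple $\langle\sigma,\mu,\Pi\rangle$
\emph{solves} $G$ if $W_i\mu \dgeq \beta_i$ and
$\Prog \qder \delta_i\sigma \sharp W_i\mu \Leftarrow \Pi$ for all $i$. The
transformed goal is
\[
\tr{G} = (\,\Gamma(\delta_i,\tp,W_i),\ \qval{W_i},\ \enc{\beta_i \dleq W_i},\
\delta'_i\,)_{i = 1 \ldots m} \enspace,
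\]
and $\langle\tau,\Pi\rangle$ \emph{solves} it if
$\tr{\Prog} \cder \delta\tau \Leftarrow \Pi$ for each of its atomic constraints
$\delta$.

\begin{corollary}[Goal solutions]
Let $\Pi$ be satisfiable. Then $\langle\sigma,\mu,\Pi\rangle$ solves $G$ iff
$\langle\sigma \uplus \mu \uplus \rho,\Pi\rangle$ solves $\tr{G}$ for some map
$\rho$ from the label variables of $\tr{G}$ into $Q$.
\end{corollary}
\begin{proof}
Under $\mu \uplus \rho$ the constraints of $\tr{G}$ other than the $\delta'_i$
are ground and primitive. By Lemma \ref{lem:primitive} they are derivable iff
they are true. Different $\delta'_i$ share no label variables. So the right-hand
side says that, for every $i$, $W_i\mu \dgeq \beta_i$ and item 2 of Theorem
\ref{thm:transformation} holds for
$\delta_i\sigma \sharp W_i\mu \Leftarrow \Pi$. \qed
\end{proof}

Satisfiability is not mentioned in \cite[Theorem~4]{CRR09TR}, but it cannot be
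omitted from the corollary. For unsatisfiable $\Pi$, rule \textbf{TI} makes
every pair a solution of $\tr{G}$, even if $\mu$ violates the thresholds. The
later paper \cite{CRR10} includes satisfiability in its notion of solution.
Theorems \ref{thm:semantics} and \ref{thm:transformation} need no such
hypothesis.

\section{Conclusions}\label{sec:conclusions}

We have proved the characterization theorem and the transformation theorem for
$\QCFLP$ from the definitions. Each comes down to two translations between
calculi that differ only in their treatment of calls. For the first theorem,
closure of derivability under entailment makes the derivable facts a model, so
no interpretation transformer is needed. For the second, Lemma \ref{lem:bounds}
replaces the qualification constraints of an expression by a single value before
any derivation is considered.

The argument also gives slightly more than the original statements. Neither
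theorem depends on linear left-hand sides, and the valuation whose existence the
transformation theorem asserts can always be taken constant. We have not treated
higher-order programs. There a substitution can create calls, so the labelling
argument would have to be adapted.

\end{document}
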